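# Convergence and exact rates for tree based credible sets

Claude

*Autonomous unpublished manuscript*

### Abstract

A joint Highest Posterior Density (HPD) credible set can be estimated from $n$ posterior samples by collecting the densest leaves of a density estimation tree. Lee and Nicholls (2021) do this with the discrepancy tree of Li et al. (2016). Their convergence theorem assumes that the estimated sets have a limit, and they conjecture that the posterior mass of the symmetric difference with the true set tends to zero. We prove that it does, for every density in every dimension, if the bandwidth is selected on test samples from a grid reaching down to order $n^{-1/2}$. In dimension $d\ge2$ this condition on the grid is necessary, and at a fixed bandwidth the estimates can converge to a set which is not an HPD set. For positive log-concave posteriors and at least three bins per side, we prove the conjecture at every fixed bandwidth $\tau$. If the posterior is also smooth and strongly log-concave, and $d\ge 2$, the loss has exact order $(\tau/\sqrt n)^{1/(d+1)}$. Both convergence results extend to Markov chain output.

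## 1 Introduction

A joint HPD set can be very different from a product of marginal credible intervals. Lee and Nicholls (2021) estimate it by a union of leaves of the discrepancy-based sequential partition (DSP) of Li et al. (2016). The estimate is cheap to compute and is an explicit union of boxes. Its loss is the posterior mass of its symmetric difference with the true set.

Convergence is well understood for set estimates based on kernels (Cadre, 2006; Rigollet and Vert, 2009) or on global optimisation over dyadic trees (Scott and Nowak, 2006). Data-dependent histograms are consistent if their complexity is controlled and their cells shrink (Lugosi and Nobel, 1996). However, DSP is greedy and chooses its cuts from one-dimensional marginals, so nothing in its definition makes a cell shrink in every direction. Rules of this type can miss structure (Devroye et al., 1996, Chapter 20; Tan et al., 2024).

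Recent work on greedy trees therefore assumes that some cut captures a fixed share of the variation in each cell. This is the sufficient impurity decrease condition of Chi et al. (2022). Xu et al. (2026) use it to study stopping rules in regression, and Sha et al. (2026) assume an analogue for a greedy Bayesian density tree. For DSP itself, Lei et al. (2025) bound the error on boxes by a multiple of the number of leaves, which does not give consistency.

Theorem 3 of Lee and Nicholls (2021) asserts that if the true and estimated densities are bounded, and the set estimates converge, then the limit is an HPD set of some unknown coverage. Convergence of the loss to zero is left as a conjecture. We give three results.

First, with a suitably selected bandwidth the loss tends to zero for every density (Theorem 2). We assume no boundedness, smoothness or convergence, and we do not alter the tree. The main step, in Section 2, shows that sampling noise forces the greedy rule to cut in every direction.

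Second, the selection cannot be dropped (Theorem 3). At a fixed bandwidth both the conjecture and the conditional theorem fail without further hypotheses.

Third, log-concavity with positivity is a sufficient hypothesis, and gives matching upper and lower rates in the smooth, strongly log-concave case (Theorem 4). Here we prove an analogue of sufficient impurity decrease instead of assuming it. The first two results are in Section 3 and the third is in Section 4. The counterexamples are constructed in the Appendix.

## 2 Density Estimation

Let $F$ be a distribution on $\mathbb R^d$ with density $f$. Let $Q^\alpha=\{f>\gamma\}$ be its HPD set with coverage $F(Q^\alpha)=\alpha$. Boxes have axis-parallel sides and $|A|$ denotes volume. We assume the truncation condition of Lee and Nicholls throughout.

**Condition 1.** There is a bounded box $\Omega\supset Q^\alpha$ with $F(\Omega)=p>\alpha>0$.

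Let $g=f\mathbb 1_\Omega/p$, with distribution $G$. Then $Q^\alpha=\{g>\gamma'\}$, where $\gamma'=\gamma/p$. The algorithm commutes with shifting and rescaling the axes, so we take $\Omega=[0,1]^d$. Suppose $N$ of the $n$ samples lie in the box. Let $\nu(A)$ count those in $A$, and put $G_N=\nu/N$.

Fix a number of bins $b\ge2$. For a box $A$, let $A^{i,k}$ be the part whose $i$th coordinate lies in the first $k/b$ of its range. The *gaps* of $A$ are
$$\Gamma_{i,k}(A)=|\nu(A^{i,k})-(k/b)\nu(A)|,\qquad 1\le i\le d,\quad 1\le k<b .$$
Replacing $\nu$ by $G$ gives the *population gaps*. The *greedy tree* is the infinite tree which starts at $\Omega$ and cuts each cell at its largest gap. Ties are broken by a fixed ordering of the pairs $(i,k)$.

Let
$$D(A)=\sup_H\big|\nu(H)-\nu(A)|H|/|A|\big|,$$
where $H\subset A$ runs over boxes sharing the lower corner of $A$. This is $\nu(A)$ times the star discrepancy, and $\Gamma_{i,k}(A)\le D(A)\le\nu(A)$. By inclusion and exclusion, every box $H\subset A$ satisfies
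$$\big|\nu(H)-\nu(A)|H|/|A|\big|\le 2^dD(A).\tag{1}$$

DSP with bandwidth $\tau$ stops each branch of the greedy tree at the first cell with $D(A)\le\tau\sqrt N$ or $\nu(A)\le2$. These cells are the *leaves*, and the cells above them are *split*. The estimate $\hat g_\tau$ equals $G_N(A)/|A|$ on each leaf $A$, and $\hat G_\tau$ is the corresponding measure. If repeated points keep a branch from stopping, we put $\hat g_\tau=0$ on the null set to which it shrinks.

### 2.1 Density estimation in a fixed truncation set

A *tree partition* is any finite partition made by successive cuts $(i,k)$, greedy or not. Counting tree shapes and cuts shows that at most $(4db)^M$ tree partitions have $M$ or fewer cells. For $v\le1$, a *$v$-partition* is one in which a cell is cut exactly when its volume exceeds $v$. Its cells have volumes in $(v/b,v]$, so it has at most $b/v$ cells.

Let $g_A^S$ be the function on $A$ obtained by averaging $g$ over the coordinates in a set $S$, and let $g_A=G(A)/|A|$. If disjoint boxes $A$ have sides at most $h$ in the directions $S$, then
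$$\sum_A\int_A|g-g_A^S|\le\omega(h):=\inf_\phi\{2\|g-\phi\|_1+h\,\mathrm{Lip}(\phi)\}.\tag{2}$$
Here Lipschitz constants refer to the maximum norm. The bound holds because averaging contracts $L^1$, and $\omega(h)\to0$ as $h\to0$ because Lipschitz functions are dense in $L^1$.

We say that a property holds *robustly* if there are $\eta,c>0$ such that the following is true for all large $N$. With probability at least $1-e^{-cN}$, the property holds for an iid sample of size $N$ from $G$, and for every sample obtained from it by moving at most $\eta N$ points. Finitely many robust properties hold robustly together.

The first lemma lets us treat cells chosen from the data as if they were fixed. Part (a) is a union bound of the kind used by Lugosi and Nobel (1996).

**Lemma 1.** *Fix $K>0$.*

*(a) Fix an integer $J\ge1$ and let $s^2=bJ^d\log(8db)/K$. Robustly, if the cells of any tree partition with at most $bN/K$ cells are each divided into $J^d$ congruent boxes $H$, then $\sum_H|G_N(H)-G(H)|\le3s$.*

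*(b) Given $\delta>0$, define $\rho(\delta)$ by $(8db)^b\rho(\delta)^\delta=e^{-1}$. For each possible cell $A$ of a $K/N$-partition, let $E_A$ be a property of the points in $A$. Suppose it has probability at most $\rho(\delta)$ under a Poisson process of intensity $Ng$. Then robustly, in every $K/N$-partition, the cells satisfying $E_A$ have total volume at most $2\delta$.*

Proof: in (a), the sum is twice the maximum of $G_N-G$ over unions of the boxes $H$. Over all partitions there are at most $(4db\,2^{J^d})^{bN/K}\le e^{Ns^2}$ such unions. By Hoeffding's inequality, all the sums are at most $2s$ except with probability $e^{-Ns^2}$. Moving $\eta N$ points adds at most $2\eta$.

In (b), put $v=K/N$. Disjoint cells are independent under the Poisson process. The probability that some $v$-partition has $\delta/v$ or more cells satisfying $E_A$ is therefore at most
$$(4db)^{b/v}\,2^{b/v}\rho(\delta)^{\delta/v}=e^{-N/K}.$$
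Conditioning on exactly $N$ points multiplies this by at most $e\sqrt N$. Moving $\eta N$ points affects at most $2\eta N$ cells, of total volume at most $2\eta K$. [End of proof]

The next lemma says that the greedy rule cannot keep to a set of directions in which the density is flat.

**Lemma 2.** *For each $\epsilon>0$ there are $u\in(0,1)$ and $\lambda_0$, depending only on $\epsilon,d,b$, with the following property. Let $S\subsetneq\{1,\dots,d\}$, and let $\varphi$ be a density on $[0,1]^d$ which does not depend on the coordinates in $S$. Grow the greedy tree on a Poisson process of intensity $\lambda\varphi$, where $\lambda\ge\lambda_0$. Let $W$ be the union of those cells of the greedy $u$-partition which were made using only directions in $S$. Then $E|W|\le\epsilon$.*

Proof: we may assume $S\ne\emptyset$. Define the *$S$-tree* by maximising the gap over directions in $S$ only. It is determined by the $S$-coordinates of the points. For any cell $A$ made by cuts in $S$, put
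$$Y(A)=\max_{i\in S,\,k}\Gamma_{i,k}(A)\big/\sqrt{\lambda|A|}.$$
Each of these gaps is $|\sum\chi(X)|$, summed over the points in $A$, where $|\chi|\le1$ and $\int_A\chi\varphi=0$. Also $\int_A\varphi=|A|$. For $|z|\le1$, the Poisson exponential formula gives $Ee^{z\sum\chi(X)}\le e^{z^2\lambda|A|}$. Hence $Ee^{Y(A)}\le2edb$ when $\lambda|A|\ge1$.

Let $\Pi$ range over the $v$-partitions made by cuts in $S$, where $\lambda v\ge b$. By Jensen's inequality and independence,
$$E\max_\Pi\sum_{A\in\Pi}|A|Y(A)\le v\log\sum_\Pi\prod_{A\in\Pi}Ee^{Y(A)}\le C_0:=b\log(8ed^2b^2).\tag{3}$$

Fix $y>0$ and an integer $M\ge1$, and set $u=(4b)^{-M}$. Let $x$ be an independent uniform point. For $0\le s\le M$, let $A_s$ be the cell containing $x$ in the $(4b)^{-s}$-partition of the $S$-tree. Then $|A_{s+1}|<|A_s|/4$. For large $\lambda$, (3) gives $EY(A_s)\le C_0$. So, except with probability $2C_0/y$, at least $M/2$ of the indices $s<M$ have $Y(A_s)\le y$.

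Take $j\notin S$. If $x\in W$, the two trees agree along the branch of $x$ down to $A_M$, and so
$$\Gamma_{j,1}(A_s)\le Y(A_s)\sqrt{\lambda|A_s|}\qquad\text{for all }s<M.\tag{4}$$
Mark each point by whether its $j$th coordinate is below $1/b$. Given $x$ and the $S$-coordinates, the marks are iid Bernoulli with some parameter $\pi$.

Suppose $|\pi-1/b|>1/(2b)$. The signed version of $\Gamma_{j,1}(A_0)$ then has mean at least $\lambda/(2b)$ in absolute value, and variance at most $\lambda$. Since $EY(A_0)\le C_0$, the probability of (4) tends to zero as $\lambda\to\infty$, uniformly in $\varphi$.

Otherwise $\pi\in[1/(2b),3/4]$. There are finitely many possible shells $A_s\setminus A_{s+1}$. With probability tending to one, each therefore holds $r_s\ge\lambda|A_s|/2$ points. Condition on $x$ and the $S$-coordinates, and reveal the marks from $A_M$ outwards. If $Y(A_s)\le y$, then (4) confines the number of marked points in the next shell to a known interval of length $2y\sqrt{2r_s}$. This number is Binomial$(r_s,\pi)$. By the Berry–Esseen theorem, for large $\lambda$ the conditional probability is at most $1-c$, where $c=c(y,b)>0$.

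Thus, uniformly in $\varphi$,
$$E|W|\le 2C_0/y+(1-c)^{M/2}+o(1).$$
Choose $y$, then $M$, then $\lambda_0$. [End of proof]

By (2), $g$ is nearly flat in directions in which cells are already thin. Lemma 2 then makes one more direction thin.

**Lemma 3.** *For all $K,h,\epsilon>0$, robustly, the cells of the greedy $K/N$-partition with a side longer than $h$ have total $G$-mass at most $\epsilon$.*

Proof: let $\mathcal P_r$ be the same assertion, for all $K,h,\epsilon$, about the cells with fewer than $r$ sides of length at most $h$. Then $\mathcal P_0$ is trivial and we want $\mathcal P_d$. Assume $\mathcal P_r$ for some $r<d$. Given $K,h,\epsilon$, make the following choices in order.

1. Take an integer $R\ge1$ with $(1-1/b)^{R/d}\le h$, and put $\epsilon'=\epsilon/(2^{d+2}R)$.
2. Take $\delta>0$ such that $|B|\le4\delta$ implies $G(B)\le\epsilon'$, and put $\rho=\rho(\delta)$.
3. Take $u,\lambda_0$ from Lemma 2 with tolerance $\rho\delta/2$.
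4. Put $K_0=\max(K,b\lambda_0/\epsilon')$ and $K_j=K_0(b/u)^j$.
5. Take $h'\in(0,h]$ with $2K_R\,\omega(h')/\rho\le\delta$.

Fix $j\in\{1,\dots,R\}$ and a set $S$ of $r$ directions. Let $W(A)\subset A$ be the set of Lemma 2 for the greedy tree rooted at $A$. Let $E_A$ be the property that
$$NG(A)\ge\lambda_0,\qquad N\int_A|g-g_A^S|\le\rho/2,\qquad\text{and}\qquad |W(A)|>\delta|A|.\tag{5}$$
The first two requirements are deterministic. The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. Lemma 2 and Markov's inequality therefore give $P(E_A)\le\rho$, and Lemma 1(b) applies.

Consider the cells of the greedy $K_j/N$-partition whose sides in $S$ are at most $h'$. They fall into four groups.

- Those failing the first requirement in (5) have mass at most $b\lambda_0/K_j\le\epsilon'$.
- Those failing the second number at most $2N\omega(h')/\rho$, by (2), so they have volume at most $\delta$.
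- Those satisfying $E_A$ robustly have volume at most $2\delta$.
- In the remaining cells, the sets $W(A)$ have total volume at most $\delta$.

So the union $B_{j,S}$ of the sets $W(A)$, over all four groups, has mass at most $2\epsilon'$. The union of the $B_{j,S}$ over $j$ and $S$ has mass at most $\epsilon/2$.

Now apply $\mathcal P_r$ with $(K_R,h',\epsilon/2)$. Outside a set of mass $\epsilon$, a point $x$ lies in no $B_{j,S}$, and its cell in the greedy $K_R/N$-partition has sides at most $h'$ in some set $S$ of $r$ directions. These sides remain short further down the branch.

For each $j$, the cell $A$ of $x$ in the greedy $K_j/N$-partition has $x\notin W(A)$ and $u|A|>K_{j-1}/N$. Hence some cell containing $x$, with volume in $(K_{j-1}/N,K_j/N]$, is cut in a direction outside $S$. This gives $R$ distinct cuts above the $K/N$-partition. One direction receives at least $R/d$ of them, so its side becomes at most $h$. This proves $\mathcal P_{r+1}$. [End of proof]

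**Theorem 1.** *For every density $g$ on $\Omega$ and every $\epsilon>0$, there is $\theta_0$ such that, for each fixed $\theta\ge\theta_0$, robustly*
$$\|\hat g_\tau-g\|_1\le\epsilon\quad\text{for all $\tau$ with }\ \theta\le\tau\sqrt N\le2\theta.\tag{6}$$

Proof: we prove (6) with $10\epsilon$ in place of $\epsilon$. Choose $K_0$ so that the bound of Lemma 1(a) with $J=1$ is at most $\epsilon$. Choose $\theta_0\ge2$ so that $|B|\le K_0/\theta_0$ implies $G(B)\le\epsilon$. Choose $J$ with $\omega(1/J)\le\epsilon$. Finally choose $K_1\ge K_0$ so that $2\theta(2J)^d/K_1\le\epsilon$ and the bound of Lemma 1(a) for $(K_1,J)$ is at most $\epsilon$.

For $i=0,1$, form $\Lambda_i$ by following each branch until it reaches a leaf or a cell of volume at most $K_i/N$. This is a tree partition with at most $bN/K_i$ cells. We bound the error on three types of cell in $\Lambda_0$.

*Cells which are not leaves.* Each holds more than $\theta$ points, so there are at most $N/\theta$ of them and their total volume is at most $K_0/\theta$. Their $G$-mass is at most $\epsilon$, and their $G_N$-mass is at most $2\epsilon$ by Lemma 1(a). They contribute at most $3\epsilon$.

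*Leaves of volume at most $K_1/N$.* Each lies in a cell of the greedy $K_1/N$-partition. By Lemma 3, those with a side longer than $1/J$ have mass at most $\epsilon$. So (2) gives $\sum_A\int_A|g-g_A|\le3\epsilon$. Replacing $g_A$ by $G_N(A)/|A|$ adds at most $\epsilon$.

*Larger leaves.* There are at most $N/K_1$ of these, and they belong to $\Lambda_1$. Divide each side into $J$ equal parts. By (1), each resulting box $H$ satisfies
$$\int_H|\hat g_\tau-g|\le\int_H|g-g_H|+|G(H)-G_N(H)|+2^{d+1}\theta/N.$$
Each of the three terms sums to at most $\epsilon$. [End of proof]

### 2.2 Estimated truncation sets and Markov chain output

Robustness carries Theorem 1 over to other sampling schemes.

**Condition 2.** One of the following holds.

- (a) The samples are iid from $F$ and the tree is grown in $\hat\Omega_n=\Omega$.
- (b) The samples are iid from $F$ and the tree is grown in an open box $\hat\Omega_n$. Its endpoints on each axis are order statistics of that coordinate, and converge almost surely to those of $\Omega$.
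- (c) The tree is grown in $\hat\Omega_n=\Omega$, using every $r_n$th state of a Markov chain. The chain has invariant law $F$ and converges to it in total variation from every starting point. The lag $r_n$ tends to infinity, however slowly.

**Corollary 1.** *For every $\epsilon>0$ and every sufficiently large fixed $\theta$, (6) holds for all large $n$ almost surely in cases (a) and (b). It holds with probability tending to one in case (c).*

Proof: case (a) follows from the Borel–Cantelli lemma.

For (b), let $g^B$ be the density of $F$ conditioned on a box $B$ and rescaled to the unit cube. Translations and dilations are continuous in $L^1$, so $\|g^B-g\|_1\to0$ as $B\to\Omega$. Fix one of the at most $n^{2d}$ choices of sample indices defining the endpoints of $B$. Condition on those points, and on which other points fall in $B$. After rescaling, the latter are iid from $g^B$.

If $\|g^B-g\|_1\le\eta$, these points can be coupled to an iid sample from $g$ with at most $\eta N$ mismatches, except with probability $e^{-\eta^2N/2}$. For $N\ge np/2$, the failure probabilities remain summable after multiplication by $n^{2d}$. Almost surely both requirements eventually hold for $B=\hat\Omega_n$. Undoing the rescaling changes the error by $o(1)$.

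For (c), couple each successive sample, given the past, maximally with a draw from $F$. These draws are iid. The probability of each mismatch is at most
$$\int\|P^{r_n}(y,\cdot)-F\|_{TV}\,F(dy)+\|\mu P^{r_n}-F\|_{TV}\to0,$$
where $P$ is the transition kernel and $\mu$ the initial law. So there are $M=o_P(n)$ mismatches. Continue the iid draws indefinitely. The $N$ retained samples differ from the first $N$ draws falling in $\Omega$ in at most $2M$ points, and Theorem 1 applies. [End of proof]

## 3 Credible set estimation, loss and convergence

### 3.1 HPD set estimation and loss

Order the leaves by decreasing $\hat g_\tau$. The estimate $\tilde Q_\tau$ of Lee and Nicholls is the union of an initial segment whose $\hat G_\tau$-mass is closest to $\alpha/p$. Its loss is
$$L(\tau)=F(\tilde Q_\tau\,\Delta\,Q^\alpha)\le G(\tilde Q_\tau\,\Delta\,Q^\alpha)+F(\hat\Omega_n\setminus\Omega).$$
The loss also bounds the coverage error $|F(\tilde Q_\tau)-\alpha|$.

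**Lemma 4.** *Let $\epsilon=\|\hat g_\tau-g\|_1$. For every set $R=\{\hat g_\tau>c\}$ with $c\ge0$,*
$$G(\tilde Q_\tau\,\Delta\,Q^\alpha)\le3G(R\,\Delta\,Q^\alpha)+3\epsilon.\tag{7}$$
*Moreover, the left side tends to zero as $\epsilon\to0$.*

Proof: $R$ is itself an initial segment, so $R$ and $\tilde Q_\tau$ are nested. Hence
$$\hat G_\tau(\tilde Q_\tau\,\Delta\,R)\le2|\hat G_\tau(R)-\alpha/p|\le2G(R\,\Delta\,Q^\alpha)+2\epsilon,$$
which gives (7).

Now take $c=\gamma'+s$ with $s>0$. On $R\,\Delta\,Q^\alpha$, outside the band $\{\gamma'<g\le\gamma'+2s\}$, we have $|\hat g_\tau-g|\ge s$ and $g\le c+|\hat g_\tau-g|$. So
$$G(R\,\Delta\,Q^\alpha)\le G(\gamma'<g\le\gamma'+2s)+(2+\gamma'/s)\epsilon.$$
Let $\epsilon\to0$ and then $s\to0$. [End of proof]

### 3.2 Bandwidth selection

Use the grid $\tau_j=2^{-j}$ for $0\le j\le J_n$, where $J_n\le n$. Write $\hat g_j,\hat G_j,\tilde Q_j$ for the estimates. Let $F_m$ be the empirical law of $m$ test samples, independent of the training samples, with $m/\log n\to\infty$. They are iid from $F$, or in case (c) come from a second run of the thinned chain.

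**Rule A (tractable density).** Suppose $q\propto f$ can be evaluated. Let $\hat R$ be a set $\{q>c\}$ whose $F_m$-mass is closest to $\alpha$. Choose $j$ to minimise $F_m(\tilde Q_j\,\Delta\,\hat R)$. This is the loss estimate of Lee and Nicholls, with the threshold taken from the test samples.

**Rule B (intractable density).** Let $B_{kl}=\{\hat g_k>\hat g_l\}$. Choose $j$ to minimise
$$T_j=\max_{k,l}|\hat G_j(B_{kl})-F_m(B_{kl})/p|.$$
This is the minimum distance rule of Yatracos (1985); see Devroye and Lugosi (2001).

Write $\hat\jmath$ for the chosen index and $\hat\tau=\tau_{\hat\jmath}$. Unlike the algorithms of Lee and Nicholls, these rules make no preliminary test of coverage.

### 3.3 Convergence

**Theorem 2.** *Let $f$ be any density on $\mathbb R^d$, and let Conditions 1 and 2 hold. Suppose*
$$\sup_n\sqrt n\,2^{-J_n}<\infty.\tag{8}$$
*Then, under either rule,*
$$F(\tilde Q_{\hat\tau}\,\Delta\,Q^\alpha)\to0\qquad\text{and}\qquad F(\tilde Q_{\hat\tau})\to\alpha.$$
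*The convergence is almost sure in cases (a) and (b), and in probability in case (c).*

Proof: by (8), for every large fixed $\theta$ the grid eventually contains a bandwidth with $\theta\le\tau\sqrt N\le2\theta$. Corollary 1 gives $\min_j\|\hat g_j-g\|_1\to0$, and Lemma 4 gives $\min_jL(\tau_j)\to0$.

Let $\xi$ be the maximum of $|F_m-F|$ over the sets $Q^\alpha$, $\tilde Q_j\,\Delta\,Q^\alpha$ and $B_{kl}$. There are $O(n^2)$ of these, all determined by the training samples. For iid test samples, Hoeffding's inequality gives $\xi=O(\sqrt{\log n/m})$ almost surely. In case (c), the coupling in Corollary 1 adds $o_P(1)$.

For Rule A, the sets $\hat R$ and $Q^\alpha$ are nested, so $F_m(\hat R\,\Delta\,Q^\alpha)\le2|F_m(Q^\alpha)-\alpha|\le2\xi$. Each estimated loss is therefore within $3\xi$ of the true loss, and
$$L(\hat\tau)\le\min_jL(\tau_j)+6\xi.\tag{9}$$

For Rule B, put $\xi'=\{\xi+F(\hat\Omega_n\setminus\Omega)\}/p$. Then $T_k\le\|\hat g_k-g\|_1+\xi'$. Integrating over $B_{jk}$ and $B_{kj}$ gives $\|\hat g_j-\hat g_k\|_1\le2(T_j+T_k)$. Hence
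$$\|\hat g_{\hat\jmath}-g\|_1\le5\min_k\|\hat g_k-g\|_1+4\xi'\to0,$$
and Lemma 4 applies. [End of proof]

The next theorem, proved in the Appendix, shows that no selection rule can do without (8).

**Theorem 3.** *Let $d\ge2$, $b\ge2$, $p=1$ and $\alpha=0.9$, with sampling as in Condition 2(a). Each statement below holds for some density $f$ on $[0,1]^d$ with $0.1\le f\le2.7$.*

*(a) If (8) fails, then along a subsequence $\inf_{\tau\ge2^{-J_n}}L(\tau)\ge0.1-o_P(1)$.*

*(b) For every fixed $\tau$, we have $\sup\hat g_\tau\le3$ with probability tending to one, and $F(\tilde Q_\tau\,\Delta\,Q^*)\to0$ in probability for a set $Q^*$ which is not an HPD set of any coverage.*

Part (b) meets the hypotheses of Theorem 3 of Lee and Nicholls (2021) but not its conclusion. Their proof uses a Koksma–Hlawka bound, quoted from Li et al. (2016), which does not depend on the number of leaves. Summing the leafwise bounds introduces that number as a factor, as in Lei et al. (2025). The example shows that the factor cannot simply be omitted.

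## 4 Rates of convergence for log-concave posteriors

In this section the tree is grown in the fixed box $\Omega$, with $b\ge3$.

**Condition 3.** The density $f$ is positive and log-concave on an open convex neighbourhood of the closed box $\Omega$. For some $c_0>0$, all $n$, all boxes $H\subset\Omega$ and all $s>0$,
$$P\big(|\nu(H)/n-F(H)|\ge s\big)\le c_0^{-1}\exp\{-c_0ns^2/(F(H)+s)\}.\tag{10}$$

For iid samples, (10) is Bernstein's inequality. It also holds for a stationary Markov chain with a positive absolute spectral gap (Paulin, 2015; Jiang et al., 2018), so no thinning is needed here.

**Theorem 4.** *Let Conditions 1 and 3 hold, and put $h=(\tau/\sqrt N)^{1/(d+1)}$. There are constants $c,C,h_0>0$ such that, almost surely for all large $n$, the following hold simultaneously for all $\tau$ with $(\log^2N/N)^{1/(d+2)}\le h\le h_0$.*

*(a) $\|\hat g_\tau-g\|_1\le Ch$ and $L(\tau)\le Ch\log(1/h)$.*

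*(b) If $\log f$ is $C^2$ with negative definite Hessian, then $L(\tau)\le Ch$.*

*(c) If $d\ge2$ and $f$ is $C^1$, then $L(\tau)\ge ch$.*

*The same is true if the stopping rule uses any statistic lying between $\max_{i,k}\Gamma_{i,k}(A)$ and $D(A)$.*

The last sentence covers the approximation of the star discrepancy on any lattice containing $\{1/b,\dots,1\}^d$. The bounds are simultaneous in $\tau$, so they cover every rule selecting from a fixed range, such as the range $[0.01,0.5]$ of Lee and Nicholls. For a Gaussian posterior, or logistic regression with a normal prior, in dimension $d\ge2$, the loss is then of exact order $n^{-1/(2d+2)}$.

We first show that the population gaps detect all the variation of a log-concave density.

**Lemma 5.** *Let $\varphi$ be a continuous log-concave density on $[0,1]^d$ with $\max\varphi\le\kappa\min\varphi$. Let $\Gamma$ be its largest population gap on the cube. Then $\|\varphi-1\|_1\le C(d,b,\kappa)\,\Gamma$.*

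Proof: let $\psi$ be a one-dimensional marginal of $\varphi$. It is log-concave by Prékopa's theorem. Its bin averages $a_1,\dots,a_b$ are within $\delta=2b\Gamma$ of one. We claim that
$$\int_I(1-\psi)\le25\delta\quad\text{for every measurable }I\subset[0,1].\tag{11}$$
We may assume $\delta\le1/2$. Let $\psi$ take its maximum $\psi^*$ at $z$.

If $z$ lies in an interior bin, monotonicity on either side of $z$ gives $\psi\ge1-\delta$ at both ends of that bin. Concavity and Jensen's inequality then give
$$\tfrac12\log\psi^*+\tfrac12\log(1-\delta)\le\log(1+\delta).$$

Otherwise, by symmetry, we may take $z\le1/b$. The ratio $\psi(x+1/b)/\psi(x)$ is nonincreasing, so it is at least $a_3/a_2$ for $x\le1/b$. Thus
$$a_2\ge\psi(2/b)\ge(a_3/a_2)\psi(1/b)\ge(a_3/a_2)\psi(z+1/b)\ge(a_3/a_2)^2\psi^*.$$

In both cases $\psi^*\le(1+\delta)^3/(1-\delta)^2\le1+25\delta$. Since $\int(1-\psi)_+=\int(\psi-1)_+$, this proves (11).

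Now let $\varphi$ take its maximum $\varphi^*$ at $x^*$. Put $v=\varphi^*-\varphi$ and $V=\int v=\varphi^*-1$. For $0<s<1$, let $Tx=(1-s)x+sx^*$. For $r\in[1/\kappa,1]$ we have $r^{1-s}\ge r+sr(1-r)$, and so $1-r^{1-s}\le(1-s/\kappa)(1-r)$. Taking $r=\varphi(x)/\varphi^*$, log-concavity gives
$$v(Tx)\le(1-s/\kappa)v(x).$$

The complement of $T[0,1]^d$ in the cube is covered by $d$ sets $\{x_i\in I_i\}$ with $|I_i|=s$. By (11), the integral of $v$ over each is at most $sV+25\delta$. Therefore
$$V\le(1-s)^d(1-s/\kappa)V+dsV+25d\delta.$$
The coefficient of $V$ on the right is $1-s/\kappa+O(s^2)$. A small fixed $s$ gives $V\le C\Gamma$. Finally $\|\varphi-1\|_1=2\int(\varphi-1)_+\le2V$. [End of proof]

Proof of Theorem 4: put $\ell=\log N$ and $t=h^{d+1}=\tau/\sqrt N$. The density $g$ is Lipschitz and bounded away from zero on $\Omega$. Constants may change from line to line.

*Preliminary bounds.* Apply (10) to boxes with corners on the grid of spacing $1/n$, and approximate other boxes from inside and outside. Almost surely, for large $n$ and every box $H\subset\Omega$,
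$$|G_N(H)-G(H)|\le C\big(\sqrt{|H|\ell/N}+\ell/N\big).\tag{12}$$
This uses only (10) and boundedness of $g$. Since $h^{d+2}\ge\ell^2/N$, it follows that
$$|G_N(H)-G(H)|\le\zeta h\max(|H|,h^d),\qquad\zeta=C/\sqrt\ell\to0.\tag{13}$$

Write $e(A)=\int_A|g-g_A|$. By Lemma 5, $e(A)$ is at most $C$ times the largest population gap of $A$. A population gap along a side of length $w$ is at most $Cw|A|$. Also, $D(A)/N\le e(A)+2\zeta t$ when $|A|\le h^d$, so for large $n$
$$e(A)\ge t/2\quad\text{for every split cell with }|A|\le h^d.\tag{14}$$

By the Brunn–Minkowski inequality, $y\mapsto|\{\log g\ge y\}|^{1/d}$ is concave below $\max\log g$. It is therefore Lipschitz near $\log\gamma'$. This gives a margin condition of the type introduced by Polonik (1995):
$$\big|\{x\in\Omega:|g(x)-\gamma'|\le s\}\big|\le Cs\quad\text{for all }s>0.\tag{15}$$

*An intermediate partition.* Follow each branch until it reaches a leaf or a cell about to be cut along a side of length at most $h$. Call the resulting partition $\Pi$. Every side of a cell $A\in\Pi$ exceeds $h/b$. By (13), the gaps of $A$ divided by $N$ are within $Ch|A|$ of its population gaps.

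If $A$ is a leaf, its gaps divided by $N$ are at most $t\le b^dh|A|$. Otherwise its largest gap lies along a side of length at most $h$. In either case all its population gaps are at most $Ch|A|$, and so
$$e(A)\le Ch|A|\quad\text{for every }A\in\Pi.\tag{16}$$

*Counting leaves.* Fix $A\in\Pi$. At most $b|A|/h^d$ split cells in $A$ have volume above $h^d$. The other split cells $B\subset A$ satisfy (14) and $e(B)\le2\int_B|g-g_A|$. At any one depth they are disjoint, so there are at most $4e(A)/t\le C|A|/h^d$ of them.

By (14), all split cells, and hence all leaves, have volume at least $ct\ge c\ell^2/N$. The depth is therefore at most $C\ell$, and $A$ contains at most $C\ell|A|/h^d$ leaves. Let $\bar g$ be the average of $g$ on each leaf. By (12), each leaf contributes at most $C\ell/N$ to $\int(\hat g_\tau-\bar g)^2$. Hence
$$\int_A(\hat g_\tau-\bar g)^2\le C|A|\,\ell^2/(Nh^d)\le Ch^2|A|.\tag{17}$$

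*Part (a).* On $A\in\Pi$, put $\phi=|g-g_A|+|\hat g_\tau-g_A|$ and $\sigma_A=|g_A-\gamma'|$. Since $\int_A|\bar g-g_A|\le e(A)$, (16) and (17) give $\int_A\phi\le C_1h|A|$. Summing over $\Pi$ proves the $L^1$ bound.

Let $R=\{\hat g_\tau>\gamma'\}$. On $A\cap(R\,\Delta\,Q^\alpha)$ we have $\phi\ge\sigma_A$, so
$$|A\cap(R\,\Delta\,Q^\alpha)|\le|A|\min(1,C_1h/\sigma_A).\tag{18}$$
If $s\ge2C_1h$ and $\sigma_A\le s$, then at least half of $A$ lies in $\{|g-\gamma'|\le2s\}$. By (15), the cells with $\sigma_A\le s$ have total volume at most $Cs$. The cells with $\sigma_A\le2C_1h$ thus contribute $O(h)$ to the sum of (18), and so does each of the $O(\log(1/h))$ remaining dyadic ranges of $\sigma_A$. Now apply (7).

*Part (b).* For $A\in\Pi$, the mean of $|\log g-\log g_A|$ over $A$ is at most $Ch$. Let $w$ be the longest side of $A$. A second difference of $\log g$ along that side, with step $w/3$, is at most $-cw^2$. Integrating over the middle third of $A$ gives $w^2\le Ch$.

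By Taylor's theorem, $\log g$ is then within $Ch$ of an affine function on $A$. On a box, the maximum absolute value of an affine function is at most $C(d)$ times its mean absolute value. Hence $\sup_A|g-g_A|\le Ch$, and (17) gives $\int_A\phi^2\le Ch^2|A|$. We may therefore replace $C_1h/\sigma_A$ in (18) by $C(h/\sigma_A)^2$, and the dyadic sum is $O(h)$.

*Part (c).* Let $x^*$ maximise $\sum_ix_i$ over the closure of $Q^\alpha$. Then $f(x^*)=\gamma$, and $\nabla f(x^*)\ne0$ by log-concavity. The gradient is thus a negative multiple of $(1,\dots,1)$. Since $Q^\alpha\subset\Omega$ and $d\ge2$, the point $x^*$ cannot lie on a face of $\Omega$. Choose a ball $B$ about $x^*$ whose double lies in $\Omega$, with $\partial_ig\le-c$ on the double for all $i$.

Let $A$ be a box in $\Omega$ meeting $B$, with longest side $w$. Contracting $A$ by a fixed factor about a point of $A\cap B$ gives a box $A'\subset A$ inside the doubled ball. Integrating along its longest side gives $e(A)\ge e(A')/2\ge cw|A|$. So the largest population gap of $A$ is at least $cw|A|$.

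We claim that all leaves meeting $B$ have sides at least $c_1h$, for some $c_1\in(0,1]$. We argue down the tree. Suppose a split cell $A$ meets $B$ and has sides at least $c_1h$. If $w\le h$, then (14) gives $t/2\le e(A)\le Cw^{d+1}$. So in any case $w\ge ch$. By (13), the side $w_i$ which is cut satisfies
$$Cw_i\ge cw-4\zeta c_1^{-d}h.$$
For large $n$ this gives $w_i\ge c_2h$, with $c_2$ independent of $c_1$. Taking $c_1=\min(1,c_2/b)$ completes the induction.

Divide these leaves into boxes with sides in $[c_1h,2c_1h]$. Let $s=\delta h$ with $0<\delta<1$, let $\mathbf e_1$ be the first unit vector, and put
$$T=\{x\in B\cap Q^\alpha:\ x+s\mathbf e_1\notin Q^\alpha\}.$$
Lines parallel to $\mathbf e_1$ near $x^*$ cross the boundary of $Q^\alpha$ inside $B$, so $|T|\ge cs$ for small $h_0$. Also $|g-\gamma'|\le Cs$ on $T$. By (15), at most $Ch^{1-d}$ of the small boxes meet $T$.

Since $\partial_2g\le-c$ on $B$, each line in direction 2 meets $T$ in length at most $Cs$. Within one small box, the points of $T$ at distance at most $s$ from its upper face in direction 1 therefore have volume at most $Cs^2h^{d-2}$. Their total volume is at most $C\delta s$, which is less than $|T|/2$ for a small fixed $\delta$.

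For every other $x\in T$, the points $x$ and $x+s\mathbf e_1$ lie in the same leaf, and exactly one lies in $Q^\alpha$. One of them therefore belongs to $\tilde Q_\tau\,\Delta\,Q^\alpha$. This set has volume at least $|T|/4\ge ch$, and $f$ is bounded below on $\Omega$.

The stopping statistic entered only through the two bounds in the last sentence of the theorem. [End of proof]

**Corollary 2.** *Under the assumptions of Theorem 4(b), with iid samples, (8) and $\liminf m/n>0$, Rule A satisfies $L(\hat\tau)=O\big((\log^2n/n)^{1/(d+2)}\big)$ almost surely.*

Proof: for large $n$, the grid contains a bandwidth allowed in Theorem 4 which is within a factor of two of the smallest one allowed. Apply Theorem 4(b) and (9). [End of proof]

## 5 Conclusion

Tree based HPD sets converge to the true HPD set, with the right coverage, for every density, provided the bandwidth is selected from a grid extending to order $n^{-1/2}$. In dimension two or more, a shorter grid fails for some bounded density. For positive log-concave posteriors any fixed bandwidth is enough when $b\ge3$. In the smooth, strongly log-concave case with $d\ge2$ its loss has exact order $n^{-1/(2d+2)}$, and selection improves this to $n^{-1/(d+2)}$ up to logarithms.

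Theorem 2 gives no rate and uses the exact star discrepancy. Theorem 4 allows the lattice approximation but is stated for a fixed truncation set. Its rates are exact for this estimator, and we make no claim that they are minimax.

## Appendix

### Proof of Theorem 3

We hide variation in the second coordinate from the gaps, and draw the cuts to the first coordinate with an alternating series of Takagi type.

*The density.* Cut $[0,1)$ at fraction $1/b$, and cut each resulting interval in the same way, indefinitely. For an interval $I$ of this family, with depth $k(I)$, define the tent function
$$\psi_I(x)=\big[\min\{(b-1)(x-\inf I),\ \sup I-x\}\big]_+.$$
Its peak is at the cut point of $I$, and $\psi_{I'}\le\psi_I$ when $I'\subset I$.

Put $\beta=1/(16b^2)$. Let $a$ be a positive function satisfying
$$(w'/w)^\beta\le \frac{a(w')}{a(w)}\le(w/w')^\beta\ \ \text{for }w'\le w,\qquad (b-1)\sup_x\sum_{I\ni x}a(|I|)\le\tfrac12.\tag{19}$$
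Then
$$u=1+\sum_I(-1)^{k(I)}a(|I|)\,\psi_I'$$
is a density with values in $[1/2,3/2]$. Let $v$ have period $1/b$, and equal $1.8$ on the first half of each period and $0.2$ on the second. Set $f(x)=u(x_1)v(x_2)$.

We have $f\ge0.9$ where $v=1.8$, and $f\le0.3$ elsewhere. So $Q^{0.9}=\{v(x_2)=1.8\}$, and every set of the form $B\times[0,1]^{d-1}$ has loss at least $0.1$.

*The cuts.* Call $I\times[0,1]^{d-1}$ a *slab*. Its population gaps in directions $2,\dots,d$ vanish. At the point $z$ lying a fraction $k/b$ along $I$, its population gap in direction 1 is
$$\Big|\sum_{I'\subset I}(-1)^{k(I')}a(|I'|)\psi_{I'}(z)\Big|.$$
For $k=1$, only $I'=I$ contributes, and the gap is $a(|I|)|I|(b-1)/b$.

For $k\ge2$, replace each $a(|I'|)$ by $a(|I|)$. The series then alternates with nonincreasing terms, so its absolute value is at most $a(|I|)|I|(b-k)/b$. Write $r=|I'|/|I|$. By (19), the replacement changes the sum by at most $a(|I|)|I|$ times
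$$\sum_{I'\ni z}(r^{1-\beta}-r)\le4\beta\sum_{I'\ni z}r^{1/2}\le\frac{4\beta}{1-\sqrt{1-1/b}}\le\frac1{2b}.$$
The population gap at the cut $(1,1)$ therefore exceeds all others by at least $a(|I|)|I|/(2b)$.

Signed sample gaps have variance at most $Cn|I|$. By Chebyshev's inequality, the greedy cut of this slab differs from $(1,1)$ with probability at most $C/\{n|I|a(|I|)^2\}$.

Fix $x$ and $w<1$. Sum this bound over the intervals containing $x_1$ which are longer than $w$. By (19) the sum is dominated by a geometric series. Apply Markov's inequality to the number of points in the next slab. Uniformly in $x$, we obtain
$$P\big(\text{the leaf containing $x$ is not a slab, for some }\tau\ge\theta/\sqrt n\big)\le\frac{C}{nw\,a(w)^2}+\frac{Cnw}{\theta}.\tag{20}$$

*Part (a).* If (8) fails, choose a subsequence $n_j$ such that the numbers $\theta_j=\sqrt{n_j}\,2^{-J_{n_j}}$ make $\sum_j\theta_j^{-1/4}$ as small as we wish. Put
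$$w_j=\theta_j^{3/4}/n_j,\qquad a(w)=\sum_j\theta_j^{-1/4}\min(w/w_j,\,w_j/w)^\beta.$$
Lengths decrease geometrically along each branch, so (19) holds. At $(n_j,w_j,\theta_j)$ the bound (20) is $O(\theta_j^{-1/4})$. Thus, outside one set of volume $o_P(1)$, all leaves are slabs for all $\tau\ge2^{-J_{n_j}}$. Every such estimate has loss at least $0.1-o_P(1)$.

*Part (b).* Take $a(w)=\epsilon w^\beta$, with $\epsilon$ small enough for (19). With $w=n^{-3/5}$ and $\theta=\tau\sqrt n$, the bound (20) tends to zero. Each fixed slab has a gap of order $n$, so it is split with probability tending to one. The leaf containing $x$ is therefore, with probability tending to one, a slab whose width tends to zero.

Split cells hold more than $\tau\sqrt n$ points. By (12), all leaves have volume at least $cn^{-1/2}$, and $\hat g_\tau$ is uniformly within $o(1)$ of the leaf averages of $f$. Hence $\hat g_\tau\le3$ for large $n$. The series for $u$ converges uniformly, so $\hat g_\tau\to u(x_1)$ in $L^1$ in probability.

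Under Lebesgue measure, the law of $(u-1)/\epsilon$ is a mixture of its images under the two contractions
$$y\mapsto b-1-b^{-\beta}y,\qquad y\mapsto-1-(1-1/b)^\beta y.$$
If it had atoms, the finite set of heaviest atoms would be mapped into itself by both inverse maps. Each of its points would then be fixed by both maps. This is impossible, because one fixed point is positive and the other negative.

So for some $c$, the set $Q^*=\{u(x_1)>c\}$ has mass $0.9$ under the density $u(x_1)$. Lemma 4 applied to that density, together with $f\le1.8u$, gives $F(\tilde Q_\tau\,\Delta\,Q^*)\to0$ in probability. The set $Q^*$ contains a set of positive mass on which $f\le0.3$, and omits one on which $f\ge0.9$. It is therefore not an HPD set. [End of proof]
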